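# Conditional Independence Testing for Non-Stationary Nonlinear Time Series in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wieck-Sosa, Haddad, and Ramdas [WHR24] test conditional independence from one realization of a non-stationary time series by bootstrapping the largest $\ell_p$ norm of partial sums of residual products. Their guarantee allows at most $T^{1/4-\delta}$ coordinates for $T$ observations, and it adds offsets to the critical value. We show that for every fixed $p\in[2,\infty)$ the same test, without offsets, has uniformly asymptotic Type-I error control *in every dimension*, provided that its lag window $L$ is polynomially larger than $T^{1/3}$. The exponent $1/3$ cannot be lowered. No cross-sectional structure is assumed, and the regression rates that we require do not deteriorate with the dimension. The size tends to the nominal level when the effective dimension is $o(T/L)$, and to zero when it is much larger than $T/L$. For $p=\infty$ we obtain exact size with exponentially many coordinates.

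## Contents

1 Introduction · 2 The Testing Framework · 3 Examples · 4 Discussion and Future Work · A Distribution-Uniform Theory · B Proof of Theorem 2.1 · C Proofs of Theorem 2.2 and Proposition 2.3 · D Auxiliary Lemmas

# 1 Introduction

Conditional independence tests underlie Granger causality analysis and causal discovery for time series. Each pair of series and each choice of leads and lags contributes a coordinate, so the number of coordinates easily exceeds the length of the record.

The generalized covariance measure of Shah and Peters [SP20] is a test for iid data based on products of regression residuals. Wieck-Sosa, Haddad, and Ramdas [WHR24] carried it over to non-stationary series using the strong Gaussian approximation of Mies and Steland [MS22]. Their Theorem 2.1 concerns at most $T^{1/4-\delta}$ coordinates. The later version [WHR25] replaces sup-norm regression errors by $L^2$ errors and allows $O(T^{1/8})$ coordinates. Shi and Shah [SS26] accommodate feedback between the series through stability of the regressions, with a fixed number of coordinates. Zhang [Zha26] tests unconditional independence in high dimensions, and Wu [Wu26] calibrates Euclidean moving sums of stationary series.

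More is known about bootstrapping norms of sums of independent vectors. Fang and Koike [FK20] show that consistency of the Gaussian multiplier bootstrap for the Euclidean norm generally needs the dimension to be of smaller order than the sample size. Giessing and Fan [GF20] treat $\ell_p$ norms under conditions on the dimension or the covariance structure. El Karoui and Purdom [EP18] found the pairs bootstrap to be conservative in high-dimensional regression. We know of no earlier level guarantee for a block multiplier bootstrap of these partial-sum statistics in unrestricted dimension.

**Our contributions and paper outline.** We identify the bootstrap distribution even where the bootstrap is inconsistent. On the scale of $p$-th powers, it is asymptotically the null distribution convolved with a centered Gaussian. Ehrhard's inequality shows that this convolution can only raise the upper quantiles, which removes the restriction on the dimension.

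Section 2 states the results. Section 3 shows that the window threshold is sharp, and Section 4 discusses limitations. Section A develops a Gaussian approximation that is free of the dimension. Sections B and C prove the results, and Section D collects auxiliary lemmas.

## 1.1 Setting and notation

We use the triangular array of [WHR24] and suppress its index $n$. The usable times are relabeled $[T]=\{1,\dots,T\}$, where $T\to\infty$. An index $m\in[M]$ specifies a dimension and a time-offset for each of $X$ and $Y$. The corresponding variables are $X_{t,m}$ and $Y_{t,m}$, and the covariates are $\boldsymbol Z_t$. The distribution $P$ ranges over a collection $\mathcal P_n$, and $o_{\mathcal P}$, $O_{\mathcal P}$ denote orders in probability that are uniform over it.

Write $\mathsf A_m=M^{-1}\sum_m$ for the average over coordinates. For vectors and matrices, put
$$|x|_p=(\mathsf A_m|x_m|^p)^{1/p},\qquad |x|_\infty=\max_m|x_m|,\qquad |A|_F=(\mathsf A_m\mathsf A_{m'}A_{mm'}^2)^{1/2}.$$
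This normalization does not change the test. The symbol $\|\cdot\|_q$ denotes the $L^q$ norm of a random variable.

## 1.2 Conditional independence for non-stationary time series

The null hypothesis is
$$X_{t,m}\perp\!\!\!\perp Y_{t,m}\mid \boldsymbol Z_t\quad\text{for all }t\in[T],\ m\in[M].\tag{1}$$

# 2 The Testing Framework

## 2.1 Basic setup

Let $\varepsilon_{t,m}=X_{t,m}-\mathbb E(X_{t,m}\mid\boldsymbol Z_t)$ and $\xi_{t,m}=Y_{t,m}-\mathbb E(Y_{t,m}\mid\boldsymbol Z_t)$. The products $R_{t,m}=\varepsilon_{t,m}\xi_{t,m}$ are centered under (1). Two time-varying regressions, with prediction errors $w^f$ and $w^g$, give the residual products
$$\hat R_{t,m}=(\varepsilon_{t,m}+w^f_{t,m})(\xi_{t,m}+w^g_{t,m}).$$
We measure the regressions by their in-sample errors
$$e^f_m=\Big(\frac1T\sum_t(w^f_{t,m})^2\Big)^{1/2},\quad e^g_m=\Big(\frac1T\sum_t(w^g_{t,m})^2\Big)^{1/2},\quad e^{fg}_m=\frac1T\sum_t|w^f_{t,m}w^g_{t,m}|\le e^f_me^g_m .$$

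Let $L$ be the lag window, $K=T/L$, and $I_r=\{r-L+1,\dots,r\}$ for $L\le r\le T$. For an array $x=(x_t)$, put $B_r(x)=L^{-1/2}\sum_{t\in I_r}x_t$. With $\Omega=\operatorname{Cov}(T^{-1/2}\sum_tR_t)$, define the *effective dimension* and the *resolution*
$$d=\frac{(\operatorname{tr}\Omega)^2}{\operatorname{tr}(\Omega^2)}\in[1,M],\qquad \gamma=\min(d,K)^{-1/2}.$$
Both depend on $P$, and neither is needed to run the test.

## 2.2 Theoretical framework

Fix $p\in[2,\infty)$. The constants $\Theta$, $\Theta_q$ and $\delta\in(0,1/3]$ below do not depend on $n$, $P$, $t$ or $m$. Dependence is measured as in Wu [Wu05].

**Assumption 1** (Moments and temporal dependence). *We have $R_t=G_t(\eta_t,\eta_{t-1},\dots)$ for independent inputs $\eta_k$, and $\|R_{t,m}\|_q\le\Theta_q$ for every $q<\infty$. If the superscript $(k)$ denotes replacing $\eta_k$ by an independent copy, then*
$$\|R_{t,m}-R_{t,m}^{(t-j)}\|_{p\vee4}\le\theta_j:=\Theta(1+j)^{-2},\qquad j\ge0.\tag{2}$$

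**Assumption 2** (Non-degeneracy). *For every interval $I\subset[T]$, $\operatorname{Var}(\sum_{t\in I}R_{t,m})\ge|I|/\Theta-\Theta$.*

**Assumption 3** (Non-stationarity). *Either $d\le KT^{-\delta}$, or the matrices $C_r=\operatorname{Cov}B_r(R)$ satisfy*
$$\frac1T\sum_{r=L}^{T-L}|C_{r+L}-C_r|_F\le\Theta T^{-\delta}.$$

**Assumption 4** (Exogeneity). *The errors $w^g$ are measurable for a $\sigma$-field $\mathcal G$ such that, for all $\mathcal G$-measurable $a_1,\dots,a_T$,*
$$\mathbb E\Big(\max_s\Big|\sum_{t\le s}a_t\varepsilon_{t,m}\Big|^p\,\Big|\,\mathcal G\Big)\le\Theta^p\Big(\sum_ta_t^2\Big)^{p/2}.$$
*The same holds for $(w^f,\xi)$, with another $\sigma$-field.*

For $p\le4$, Assumptions 1–3 follow from those of [WHR24], with their tail condition read uniformly and their total variation condition read coordinatewise (Lemma D.3). We need no bounds on eigenvalues.

Assumption 4 is the conditional maximal inequality used in Step 1.2 of their proof, with $\mathcal G$ generated by $(Y,Z)$. By Burkholder's inequality, it holds if, given $\mathcal G$, the process $\varepsilon$ is centered and has a uniformly summable $L^p$ dependence measure. Example 2 shows that it cannot simply be dropped.

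## 2.3 The test

Let $\zeta_r$ be iid standard normal multipliers, independent of the data, and define
$$S(x)=\max_{s\le T}\Big|\frac1{\sqrt T}\sum_{t\le s}x_t\Big|_p,\qquad S^*(x)=\max_{s\le T}\Big|\frac1{\sqrt T}\sum_{r=L}^s\zeta_rB_r(x)\Big|_p .$$
Let $\hat a_\alpha$ be the $(1-\alpha)$ quantile of $S^*(\hat R)$ given the data. This is the quantile used in [WHR24], since their cumulative covariance estimator has increments $B_r(\hat R)B_r(\hat R)^\top$. The rejection probability is
$$\pi_n(P)=\mathbb P_P\big(S(\hat R)>\hat a_\alpha\big).$$

**Theorem 2.1.** *Let $p\in[2,\infty)$ and $\alpha\in(0,1/2)$, and let $M=M_n$ be arbitrary. Suppose that (1) and Assumptions 1–4 hold on $\mathcal P_n$, that*
$$L\le T^{1-\delta},\qquad \gamma L\ge T^\delta,\tag{3}$$
*and that*
$$\sqrt T\,|e^{fg}|_p+|e^f|_p+|e^g|_p=o_{\mathcal P}(\gamma).\tag{4}$$
*Then:*

1. *$\limsup_n\sup_{P\in\mathcal P_n}\pi_n(P)\le\alpha$.*
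2. *If $\sup_Pd/K\to0$, then $\sup_P|\pi_n(P)-\alpha|\to0$.*
3. *If $\inf_Pd/K\to\infty$, then $\sup_P\pi_n(P)\to0$.*

Since $\gamma\ge\sqrt{L/T}$, condition (3) holds **for every $M$** when $T^{(1+2\delta)/3}\le L\le T^{1-\delta}$. Condition (4) can also be met in every dimension. If $|e^f|_{2p}$ and $|e^g|_{2p}$ are $O_{\mathcal P}(T^{-r})$ for some $r>1/4$, take $L\asymp T^\lambda$ with $\max(1/3,2-4r)<\lambda<1$. Since $\gamma\ge M^{-1/2}$, the sup-norm requirements of [WHR24] imply (4).

Nonnegative offsets only raise the critical value, so part 1 also gives the conclusion of [WHR24, Theorem 2.1] for these statistics with any offsets. This matters because their offset condition (6), as printed, requires $\nu_n\gg\log(T)M^{3/4}\tau_n^{-3/2}$, which is incompatible with $\nu_n,\tau_n\to0$.

For $L\asymp T^\lambda$ and $d\asymp T^\mu$, Theorem 2.1 and Example 1 give the following picture.

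| Region | Limiting size |
|---|---|
| $\mu<\min(2\lambda,1-\lambda)$ | $\alpha$ |
| $\lambda>1/3$ and $\mu>1-\lambda$ | $0$ |
| $\lambda<1/3$ and $\mu>2\lambda$ | can equal $1$ |

In particular, exact size is attainable for every $\mu<2/3$. The max-type statistic does need a restriction on the dimension (Example 3), but a mild one suffices.

**Theorem 2.2.** *Use the statistic with $p=\infty$, and let $\alpha\in(0,1)$ and $\ell=\log(MT)$. Suppose that (1), Assumption 1 with exponent $4$, and Assumption 2 hold. Suppose also that (2) and Assumption 4 hold with $(p,\Theta)$ replaced by $(q,\Theta')$, where $q\in[4,\ell]$ and $\Theta'\ge1$ may depend on $n$. Put $D=\Theta'M^{1/q}$. If*
$$D^6\ell^{10}\le T^{1-\delta},\qquad \ell^8\le T^{-\delta}\min(K,L^2),$$
$$\sqrt T|e^{fg}|_\infty+D(|e^f|_\infty+|e^g|_\infty)=o_{\mathcal P}(\ell^{-3/2}),$$
*then $\sup_P|\pi_n(P)-\alpha|\to0$.*

With $q=4$ this allows $M\le T^{2/3-\delta}$. With $q=\ell$, $\Theta'=O(q)$ and $L\asymp\sqrt T$, it allows $\log M\le T^{1/16-\delta}$.

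The test retains power in the conservative regime.

**Proposition 2.3.** *Let $p=2$ and $\hat R_t=T^{-1/2}\nu+R_t$, where $\nu\in\mathbb R^M$ and $R$ is centered and satisfies Assumptions 1–3 and (3). If $|\nu|_2^2/\gamma\to\infty$, the rejection probability tends to one.*

# 3 Examples

In each example the covariates are independent of $(X,Y)$, both regression functions are zero, (1) holds, and $L\le T^{1-\delta}$.

**Example 1** (Short windows fail). Let $p=2$ and $\hat R=R$. Let $\xi$ and $\varepsilon_{\cdot,1},\dots,\varepsilon_{\cdot,M}$ be independent copies of $(N_t+N_{t-1})/\sqrt2$, with $N_t$ iid standard normal, and let $R_{t,m}=\varepsilon_{t,m}\xi_t$. Assumptions 1–4 hold, and $d=M$. We claim that *the size tends to one whenever $\gamma L\to0$*.

Given $\xi$, the coordinates of $T^{-1/2}\sum_tR_t$ are iid centered normal with variance $3/2+O_P(T^{-1/2})$. Hence $S(R)^2\ge3/2-O_P(\gamma)$.

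The matrix $\hat Q=T^{-1}\sum_rB_r(R)B_r(R)^\top$ has a diagonal mean, with entries at most $3/2-1/(2L)$. Its summands are $L$-dependent, so each entry has variance $O(1/K)$. Thus $|\hat Q|_F=O_P(\gamma)$. The Doob bound (8), applied conditionally to the Gaussian bootstrap martingale, gives
$$\hat a_\alpha^2\le\mathsf A_m\hat Q_{mm}+C_\alpha|\hat Q|_F\le\frac32-\frac1{2L}+O_P(\gamma),$$
which proves the claim. So the second condition in (3) is sharp up to the factor $T^\delta$.

**Example 2** (Exogeneity is needed). Let $M=1$, $X_t=N_t$ and $Y_t=N_{t-1}$. Take $w^f=0$, $w^g_T=0$, and $w^g_t=T^{-1/4}\operatorname{sign}(Y_{t+1})$ for $t<T$. Then (4) holds, but $\hat R_t=N_tN_{t-1}+T^{-1/4}|N_t|$ for $t<T$. The statistic has order $T^{1/4}$, whereas $S^*(\hat R)=O_P(1+L^{1/2}T^{-1/4})$. The size tends to one.

**Example 3** (Finite $p$ is needed). Let $p=\infty$ and $M=4^T$, and let the $\hat R_{t,m}=R_{t,m}$ be iid signs. With probability tending to one, some coordinate is identically $1$, so $S=\sqrt T$. With the weights $c_{st}$ of (13),
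$$\frac{S^*}{\sqrt T}\le\frac1T\sum_t|c_{Tt}|+\frac1K\max_{s,t}|c_{st}|\le\sqrt{2/\pi}+o_P(1).$$
The size again tends to one.

# 4 Discussion and Future Work

For finite $p$, the dimension limits the exactness of this test but not its validity, once the window is long enough. Our results cover the $\ell_p$ statistics, not every Lipschitz statistic admitted in [WHR24]. We do not treat the boundary where $\gamma L$ is bounded away from zero but grows more slowly than every power of $T$. The exponents in Theorem 2.2 are not optimized. It would also be useful to replace Assumption 4 by stability conditions like those of [SS26].

## References

[Cha08] S. Chatterjee. "A new method of normal approximation". In: *Annals of Probability* (2008).

[CCK13] V. Chernozhukov, D. Chetverikov, and K. Kato. "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors". In: *Annals of Statistics* (2013).

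[CCK17] V. Chernozhukov, D. Chetverikov, and K. Kato. "Detailed proof of Nazarov's inequality". arXiv:1711.10696.

[Ehr83] A. Ehrhard. "Symétrisation dans l'espace de Gauss". In: *Mathematica Scandinavica* (1983).

[EP18] N. El Karoui and E. Purdom. "Can we trust the bootstrap in high-dimensions? The case of linear models". In: *Journal of Machine Learning Research* (2018).

[FK20] X. Fang and Y. Koike. "Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls". arXiv:2009.00339.

[GF20] A. Giessing and J. Fan. "Bootstrapping $\ell_p$-statistics in high dimensions". arXiv:2006.13099.

[Hoe52] W. Hoeffding. "The large-sample power of tests based on permutations of observations". In: *Annals of Mathematical Statistics* (1952).

[LL09] W. Liu and Z. Lin. "Strong approximation for a class of stationary processes". In: *Stochastic Processes and their Applications* (2009).

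[MS22] F. Mies and A. Steland. "Sequential Gaussian approximation for nonstationary time series in high dimensions". arXiv:2203.03237.

[Pis86] G. Pisier. "Probabilistic methods in the geometry of Banach spaces". In: *Lecture Notes in Mathematics* 1206 (1986).

[SP20] R. D. Shah and J. Peters. "The hardness of conditional independence testing and the generalised covariance measure". In: *Annals of Statistics* (2020).

[SS26] J. Shi and R. D. Shah. "Conditional independence testing in time series". arXiv:2609.20772.

[WHR24] M. Wieck-Sosa, M. F. C. Haddad, and A. Ramdas. "Conditional independence testing for high-dimensional non-stationary nonlinear time series". Manuscript, May 2024.

[WHR25] M. Wieck-Sosa, M. F. C. Haddad, and A. Ramdas. "The dynamic generalized covariance measure for conditional independence testing with nonstationary time series". arXiv:2504.21647.

[Wu05] W. B. Wu. "Nonlinear system theory: Another look at dependence". In: *Proceedings of the National Academy of Sciences* (2005).

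[Wu26] W. B. Wu. "Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence". arXiv:2612.02796.

[Zha26] Y. Zhang. "Tests for independence of high-dimensional nonstationary time series". arXiv:2606.08498.

# A Distribution-Uniform Theory

## A.1 The Gaussian reference process

We argue along an arbitrary sequence $P_n\in\mathcal P_n$, which gives uniformity. Constants never depend on $M$.

Borrowing a convention from random matrix theory, we write $A\prec x$, or $A=O_\prec(x)$, if $\|A\|_q\le C_{q,\epsilon}T^\epsilon x$ for all $q<\infty$ and $\epsilon>0$, uniformly in all free indices. Such bounds are preserved by products, by averages, and by maxima over polynomially many indices in $T$. We never apply this to a maximum over $m$.

Put $a=1$ if $p=2$, and $a=\min(p-2,1)$ otherwise. Set
$$b=\lceil T^{1/3}\rceil,\qquad\kappa=a\delta/20,\qquad h=\gamma T^{-\kappa}.$$
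From $\gamma^2\ge L/T$ and (3),
$$\gamma^3\ge T^{\delta-1},\qquad \max(T^{-1/3},L^{-1},K^{-1},\gamma K^{-1/4})\le h.\tag{5}$$

Let $\varphi(x)=(x^2+h)^{p/2}$, $F_h(x)=\mathsf A_m\varphi(x_m)$, and $F(x)=|x|_p^p$. Then $0\le F_h-F\le Ch(1+F)$. The first four derivatives of $\varphi$ are bounded by $C(1+|x|)^p$ times $1$, $1$, $h^{(a-1)/2}$ and $h^{-1}$, respectively.

As in [LL09], truncate the memory by setting $\bar R_t=\mathbb E(R_t\mid\eta_{t-b},\dots,\eta_t)$. For fixed $j$, the variables
$$\mathbb E(R_{t,m}\mid\eta_{t-j},\dots,\eta_t)-\mathbb E(R_{t,m}\mid\eta_{t-j+1},\dots,\eta_t)$$
are reverse martingale differences in $t$, with $L^p$ norms at most $\theta_j$. Summing the Burkholder–Doob inequality over $j>b$ gives, for every interval $I$,
$$\Big\|\max_{s\in I}\Big|\sum_{t\in I,\,t\le s}(R-\bar R)_{t,m}\Big|\Big\|_p\le C\sqrt{|I|}/b.\tag{6}$$
The same bound without $1/b$ holds for $\bar R$. Hence $\bar R$ satisfies Assumptions 1–3 with other constants; we keep the original $d$ and $\gamma$. From now on, $B_r=B_r(\bar R)$.

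Let $\Pi_k=\mathbb E(\cdot\mid\eta_j,j\le k)-\mathbb E(\cdot\mid\eta_j,j<k)$ and $\Sigma_k=\operatorname{Cov}(\Pi_k\sum_{t=1}^T\bar R_t)$. Since $\|\Pi_k\bar R_{t,m}\|_2\le\theta_{t-k}$, the $\Sigma_k$ have bounded entries, and covariances of $\bar R$ at lag $j$ are $O((1+|j|)^{-2})$. Moreover,
$$\Big\|\Pi_k\sum_{t\in I}\bar R_{t,m}-1\{k\in I\}\Pi_k\sum_{t=1}^T\bar R_{t,m}\Big\|_2\le\frac{C}{1+\operatorname{dist}(k,\partial I)}.$$
Orthogonality of the $\Pi_k$ therefore gives, entrywise and for all intervals $I,J$,
$$\operatorname{Cov}\Big(\sum_I\bar R_t,\sum_J\bar R_t\Big)=\sum_{I\cap J}\Sigma_t+O(\log T).\tag{7}$$

Let $W^\dagger_s$ be a centered Gaussian process with independent increments and covariance $Q_s=T^{-1}\sum_{t=1}^s\Sigma_t$. Put
$$U^\dagger=\max_sF(W_s^\dagger),\qquad\mu_s=\mathbb EF(W^\dagger_s),\qquad v_s=|Q_s|_F,\qquad v=v_T.$$
By (6), (7) and Assumption 2,
$$Q_{T,mm}\asymp1,\qquad\mu_T-\mu_s\ge c(1-s/T)-C\frac{\log T}T,\qquad\gamma\asymp\max(v,K^{-1/2}).$$
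For $s\le s'$, convexity gives $F(W^\dagger_s)\le\mathbb E(F(W^\dagger_{s'})\mid W^\dagger_1,\dots,W^\dagger_s)$. Doob's inequality and Lemma D.1(b) then yield
$$\Big\|\max_{s\le s'}F(W^\dagger_s)-\mu_{s'}\Big\|_2\le2\|F(W^\dagger_{s'})-\mu_{s'}\|_2\le Cv_{s'}.\tag{8}$$

## A.2 Distribution-uniform Gaussian approximation

Let $i$ range over one or two copies of $[T]$. For deterministic weights with $|c_{it}|\le\log T$, put $V_i=T^{-1/2}\sum_tc_{it}\bar R_t$. Rosenthal's inequality, applied to the odd and the even blocks of length $b$, gives $V_{i,m}\prec1$. Let $G$ be an independent centered Gaussian array with the covariance of $V$, and let $V(u)=\sqrt u\,V+\sqrt{1-u}\,G$.

Write $\partial_kA=A-A^{(k)}$, and write $c_tx$ for the array $(c_{it}x)_i$. A random vector is *$k$-local* if it depends only on the inputs with indices in $[k-2b,k+2b]$ and on independent copies of them. A *$k$-point* is an array
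$$y=V(u)-\vartheta\sqrt u\,\partial_lV,\qquad u,\vartheta\in[0,1],\quad|l-k|\le b.$$
Finally, put $[x]=\max_m\|x_m\|_4$.

The next lemma combines Slepian–Stein interpolation, as in [CCK13], with a resampling covariance identity of the kind used in [Cha08].

**Lemma A.1.** *Let $H$ be $C^3$ with polynomially bounded derivatives. Suppose that*
$$\mathbb E\big|\nabla^3H(y)[c_{t_1}x_1,c_{t_2}x_2,c_{t_3}x_3]\big|\le\Lambda[x_1][x_2][x_3]$$
*for all $k$ and $t_j$, all $k$-points $y$, and all $k$-local $x_j$. Then*
$$\sup_u|\mathbb EH(V(u))-\mathbb EH(G)|\le C\Lambda T^{-1/2}\log T.$$

*Proof of Lemma A.1*: Gaussian integration by parts gives
$$2\frac{d}{du}\mathbb EH(V(u))=u^{-1/2}\sum_k\mathbb E\langle\nabla H(V(u)),D_k\rangle-\mathbb E\langle\nabla^2H(V(u)),\operatorname{Cov}V\rangle,$$
where $D_k=\Pi_kV$ and $1-b\le k\le T$. Integrating out $\eta_k$ shows that we may subtract $\nabla H(V(u)^{(k)})$ in the $k$-th term.

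Expand around $V(u)$. The remainder is an integral of terms $\mathbb E\nabla^3H(y)[\partial_kV,\partial_kV,D_k]$ at $k$-points. Put $A_k=\mathbb E(\partial_kV\mid\eta)$. Since $\sum_k\mathbb E(A_k\otimes D_k)=\operatorname{Cov}V$, the other terms add up to
$$\sum_k\mathbb E\big\langle\nabla^2H(V(u)),\,A_k\otimes D_k-\mathbb E(A_k\otimes D_k)\big\rangle .$$

For functions $A,A'$ of the inputs,
$$\operatorname{Cov}(A,A')=\sum_l\mathbb E(\Pi_lA\,\Pi_lA')=\frac12\sum_l\mathbb E[\partial_lA\,(\partial_lA')^\circ],$$
where $\circ$ replaces the inputs after time $l$ by fresh copies. Apply this given $G$. We obtain integrals of $\nabla^3H$ at $k$-points, in the directions
$$\partial_lV\otimes\big(\partial_lA_k\otimes D_k+A_k^{(l)}\otimes\partial_lD_k\big)^\circ,\qquad|l-k|\le b.$$

Each factor has the form $T^{-1/2}\sum_tc_tx_t$ with $k$-local $x_t$. For $\partial_lA_k$ and $\partial_lD_k$, Jensen's inequality gives $[x_t]\le2\min(\theta_{t-k},\theta_{t-l})$, and $x_t=0$ unless both lags lie in $[0,b]$. For every other factor, $\sum_t[x_t]\le C$. Since $\sum_{j,j'\le b}\min(\theta_j,\theta_{j'})\le C\log T$, each $k$ contributes at most $C\Lambda T^{-3/2}\log T$. □

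Call a smooth $[0,1]$-valued function $\Psi$ of $(z_i)_i$ *admissible* if, for $j=1,2,3$, the absolute values of its partial derivatives of order $j$ sum to at most $C(\log T/h)^j$. When there are two copies of $[T]$, let $(W^\dagger_i)$ consist of two independent copies of $W^\dagger$. Put
$$\Delta^{ij}=\operatorname{Cov}(V_i,V_j)-\operatorname{Cov}(W^\dagger_i,W^\dagger_j),\qquad\beta_i=\mathbb EF_h(G_i)-\mathbb EF_h(W^\dagger_i).$$

**Lemma A.2.** *Suppose that*
$$\max_{i,j}|\Delta^{ij}|_F\le\gamma T^{-3\kappa},\qquad\max_i|\operatorname{diag}\Delta^{ii}|_2\le T^\kappa(K^{-1/2}+L^{-1}).\tag{9}$$
*Then, uniformly over such weights and over admissible $\Psi$,*
$$\mathbb E\Psi\big((F_h(V_i))_i\big)=\mathbb E\Psi\big((F_h(W^\dagger_i)+\beta_i)_i\big)+o(1).$$

*Proof of Lemma A.2*: **Step 1 (Directional Derivatives):** Put $\psi_i(y;x)=\mathsf A_m\varphi'(y_{i,m})x_m$. We claim that for $k$-points $y$ and $k$-local $x$,
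$$\max_i|\psi_i(y;x)|/|x|_2\prec\sqrt\gamma,\tag{10}$$
with $0/0=0$.

Form $\tilde V$ by deleting from $V(u)$ the terms $\bar R_t$ with $k-2b\le t\le k+3b$. It is independent of the $k$-local vectors. Every entry of $y-\tilde V$ is $O_\prec(b/\sqrt T)$, which is $O_\prec(\sqrt h)$ by (5). By Cauchy–Schwarz,
$$\sup_{|r|_2\le1}|\psi_i(y;r)-\psi_i(\tilde V;r)|\prec\sqrt h.\tag{11}$$
This includes the case $y=V(u)$. Conditioning on $x$, it therefore suffices to prove that
$$A:=\sup_u\|\psi(V(u))\|_q\prec\sqrt\gamma,$$
where $\psi=\psi_i(\cdot\,;r)$, the vector $r$ is deterministic with $|r|_2\le1$, and $q\ge4$ is even.

Take $H=\psi^q$. By the derivative bounds on $\varphi$, the third derivative in Lemma A.1 is at most $h^{-1}(|\psi(y)|+\sqrt h)^{q-1}$ times a weighted sum of terms $O_\prec(1)|x_{1,m_1}x_{2,m_2}x_{3,m_3}|$. The weights are deterministic, and their total is bounded because $\mathsf A_m|r_m|\le1$.

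Use (11) to replace $\psi(y)$ by $\psi(\tilde V)$. Independence and $q/(q-1)\le4/3$ give
$$\big\||\psi(\tilde V)|^{q-1}x_{1,m_1}x_{2,m_2}x_{3,m_3}\big\|_{q/(q-1)}\le\|\psi(\tilde V)\|_q^{q-1}[x_1][x_2][x_3].$$
By Hölder's inequality and (11), we may take $\Lambda\prec h^{-1}(A+\sqrt h)^{q-1}$.

The function $\varphi'$ is odd, and $|\operatorname{Cov}G_i|_F\le C\gamma$ by (9). Hence $\psi(G)\prec\sqrt\gamma$ by Lemma D.1(c). Since $T^{-1/2}\le h^{3/2}$, Lemma A.1 gives
$$A^q\prec\gamma^{q/2}+\sqrt h\,(A+\sqrt h)^{q-1}.$$
Thus $A\prec\sqrt\gamma$, which proves (10).

**Step 2 (Gaussian Replacement):** Take $H(y)=\Psi((F_h(y_i))_i)$. In its third derivative:

- third derivatives of $\Psi$ come with three factors $\psi_i$;
- second derivatives of $\Psi$ come with one factor $\psi_i$ and one average involving $\varphi''$;
- first derivatives of $\Psi$ come with one average involving $\varphi'''$.

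By (10) and Hölder's inequality, we may take
$$\Lambda\prec\gamma^{3/2}h^{-3}+\gamma^{1/2}h^{-2}+h^{-3/2}\le3T^{3\kappa}\gamma^{-3/2}.$$
By Lemma A.1 and (5), replacing $V$ by $G$ costs $O_\prec(T^{3\kappa-\delta/2})=o(1)$.

**Step 3 (Gaussian Comparison):** Let $N(u)=\sqrt u\,G+\sqrt{1-u}\,W^\dagger$, with independent summands, and set
$$z_i(u)=F_h(N_i(u))-\mathbb EF_h(N_i(u))+\mathbb EF_h(G_i).$$
Integration by parts gives
$$\begin{aligned}2\frac d{du}\mathbb E\Psi(z(u))={}&\sum_{i,j}\mathbb E\big[\Psi_{ij}\,\mathsf A_m\mathsf A_{m'}\Delta^{ij}_{mm'}\varphi'(N_{i,m})\varphi'(N_{j,m'})\big]\\&+\sum_i\mathbb E\big[\Psi_i\,\mathsf A_m\Delta^{ii}_{mm}\big(\varphi''(N_{i,m})-\mathbb E\varphi''(N_{i,m})\big)\big].\end{aligned}$$
By Lemma D.1(a), the first sum is $O_\prec(h^{-2}\gamma^2T^{-3\kappa})=O_\prec(T^{-\kappa})$. By Lemma D.1(c), the second is $O_\prec$ of
$$h^{(a-3)/2}\sqrt\gamma\,T^\kappa(K^{-1/2}+L^{-1})\le T^{5\kappa/2}(K^{-a/4}+T^{-\delta}).$$
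Both bounds tend to zero polynomially. □

## A.3 Distribution-uniform anti-concentration

**Lemma A.3.** *If $v\ge T^{-1/2}$, then $\mathbb P(U^\dagger\in\mathcal I)\to0$ for any sequence of intervals $\mathcal I$ of length $o(v)$.*

*Proof of Lemma A.3*: Passing to subsequences, assume that $v\to0$ or that $v\ge c>0$. We use two facts. First, Taylor's formula and homogeneity give
$$|x+y|^p\ge|x|^p+p|x|^{p-2}xy+c(|x|+|y|)^{p-2}y^2.\tag{12}$$
Second, suppose that $A_m\ge0$ and $\mathbb P(A_m<\lambda w_m)\le\omega$ for deterministic $w_m\ge0$. Markov's inequality for the weighted fraction of these events gives $\mathbb P(\mathsf A_mA_m<\frac\lambda2\mathsf A_mw_m)\le2\omega$. We call this the *averaging bound*.

**Step 1 (Early Times):** Fix $\epsilon\in(0,1/4)$. The sequence $v_s$ is nondecreasing, with steps $O(1/T)$. So we can choose $s_0$ with $\epsilon v\le v_{s_0}\le2\epsilon v$. Put $J=W^\dagger_T-W^\dagger_{s_0}$. By (12),
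$$F(W^\dagger_T)-F(W^\dagger_{s_0})\ge\langle\nabla F(W^\dagger_{s_0}),J\rangle+c\,\mathsf A_m|W^\dagger_{T,m}|^{p-2}J_m^2.$$
The linear term has second moment at most $C\epsilon v^2$, by Lemma D.1(a). Also $\mathsf A_m\operatorname{Var}J_m\ge|Q_T-Q_{s_0}|_F\ge v/2$.

Apply the averaging bound to the last term, with $w_m=\operatorname{Var}J_m$, $\lambda=\epsilon^{1/4}$ and $\omega=C\lambda^{1/p}$. Together with (8), it gives
$$\mathbb P\Big(\max_{s\le s_0}F(W^\dagger_s)\ge F(W^\dagger_T)\Big)\le C\epsilon^{1/(4p)}.$$

If $v\ge c$, set $s_1=s_0$. If $v\to0$, set $s_1=\max(s_0,s')$ with $s'=\lceil(1-\sqrt v)T\rceil$, and note that $\mu_T-\mu_{s'}\ge c\sqrt v$. In both cases (8) shows that $U^\dagger=\max_{s\ge s_1}F(W_s^\dagger)$ outside an event of probability $C\epsilon^{1/(4p)}+o(1)$.

**Step 2 (A Small Perturbation):** Let $N\sim\mathcal N(0,Q_{s_0}^2/(Mv_{s_0}))$ be independent of $W^\dagger$, so that $\mathsf A_m\operatorname{Var}N_m=v_{s_0}$. Put
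$$u(z)=\max_{s\ge s_1}F(W^\dagger_s+zN).$$
The squared eigenvalues of $Q_{s_0}/(Mv_{s_0})$ sum to one. Hence the Kullback–Leibler divergence of $W^\dagger_{s_0}+zN$ from $W^\dagger_{s_0}$ is at most $z^4/4$. Later increments are independent of both, so Pinsker's inequality gives
$$\mathbb P(u(z)\in\mathcal I)\ge\mathbb P(u(0)\in\mathcal I)-z^2.$$

Fix $k$ and consider the points $z=j/k^2$, $j\in[k]$. Suppose that $u(z)\in\mathcal I$ at three of them. Apply (12) at the middle point and its maximizing time, moving to whichever outer point makes the linear term nonnegative. This gives
$$|\mathcal I|\ge c_k\Xi,\qquad\Xi=\mathsf A_m\Big(\min_{s\ge s_1}|W^\dagger_{s,m}|+|N_m|\Big)^{p-2}N_m^2.$$

The averaging bound shows that $\Xi/v$ is bounded away from zero in probability. If $v\ge c$, use $\Xi\ge(\mathsf A_mN_m^2)^{p/2}$. If $v\to0$, use that $\max_{s\ge s_1}|W^\dagger_{s,m}-W^\dagger_{T,m}|\to0$ in $L^2$, uniformly in $m$.

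Thus, with probability tending to one, at most two of the points have $u(z)\in\mathcal I$. Taking expectations gives $\mathbb P(u(0)\in\mathcal I)\le2/k+k^{-2}+o(1)$. Let $k\to\infty$, and then $\epsilon\to0$. □

# B Proof of Theorem 2.1

Write $W_s=T^{-1/2}\sum_{t\le s}\bar R_t$ and $W_s^*=T^{-1/2}\sum_{r=L}^s\zeta_rB_r$. A star on $\mathbb P$ or $\mathbb E$ denotes conditioning on the data and the inputs.

**Step 1 (Bias Terms):** For an array $x$, put
$$\sigma_m(x)=\max_s\Big|\frac1{\sqrt T}\sum_{t\le s}x_{t,m}\Big|+\Big(\frac1T\sum_rB_{r,m}(x)^2\Big)^{1/2}.$$
Doob's inequality gives $S(x)^p+\mathbb E^*S^*(x)^p\le C\mathsf A_m\sigma_m(x)^p$. Decompose
$$\hat R-\bar R=w^fw^g+w^g\varepsilon+w^f\xi+(R-\bar R).$$

Each time belongs to at most $L$ windows, so $\sigma_m(w^fw^g)\le2\sqrt Te_m^{fg}$. By Assumption 4 and Minkowski's inequality, the conditional $L^p$ norm of $\sigma_m(w^g\varepsilon)$ is at most $2\Theta e^g_m$. The term $w^f\xi$ is symmetric. By (6), $\|\sigma_m(R-\bar R)\|_p\le C/b$ and $\|\sigma_m(\bar R)\|_p\le C$.

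Both $S$ and $S^*$ are seminorms. Thus (4), (5) and the conditional Markov inequality give
$$S(\hat R)^p=\max_sF_h(W_s)+o_P(\gamma),\qquad S^*(\hat R)^p=\max_sF_h(W^*_s)+o_P(\gamma).$$

**Step 2 (Covariance Approximation):** We have $W^*_s=T^{-1/2}\sum_tc_{st}\bar R_t$, where
$$c_{st}=L^{-1/2}\sum_{r\le s:\ t\in I_r}\zeta_r.\tag{13}$$
With probability tending to one, all these weights are at most $\log T$ in absolute value. We verify (9) for one or two independent sets of multipliers.

By (7), the mean of $\Delta^{ij}$ over the multipliers has entries $O(K^{-1}+L^{-1}\log T)$. Its centered part is
$$\frac1T\sum_{r\le s,\,r'\le s'}(\zeta_r\zeta'_{r'}-\mathbb E\zeta_r\zeta'_{r'})\operatorname{Cov}(B_r,B_{r'}),$$
where $\zeta'$ equals $\zeta$ or is independent of it. This is a Gaussian polynomial of degree two. Its higher moments, also in a Hilbert norm, are therefore controlled by its second moment.

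Put $\tilde C_r=L^{-1}\sum_{I_r}\Sigma_t$ and $\bar v^2=T^{-1}\sum_r|\tilde C_r|_F^2$. Up to entries $O(\log T/L)$, the matrix $\operatorname{Cov}(B_r,B_{r'})$ vanishes for $|r-r'|\ge L$, and otherwise lies between $0$ and $\tilde C_r$ in the semidefinite order. Therefore
$$\Delta^{ij}_{mm'}\prec K^{-1/2}+L^{-1},\qquad|\Delta^{ij}|_F\prec\bar vK^{-1/2}+K^{-1}+L^{-1}.\tag{14}$$
Counting only the pairs with $\max(r,r')>s$ gives, for $E_{s,m}=\Delta^{ss}_{mm}$,
$$E_{T,m}-E_{s,m}\prec K^{-1/2}\sqrt{1-s/T}+h.\tag{15}$$

We claim that $\bar v^2/K\prec\gamma^2T^{-\delta/2}$. This is immediate if $d\le KT^{-\delta}$. Otherwise, let $j_0=\lceil T^{\delta/2}\rceil$, and for $L\le r\le T-j_0L$ put $\bar C_r=j_0^{-1}\sum_{0\le j<j_0}\tilde C_{r+jL}$.

Each pair of times enters at most $j_0L$ of the matrices $\bar C_r$, and $\operatorname{tr}(\Sigma_t\Sigma_{t'})\ge0$. Hence $T^{-1}\sum_r|\bar C_r|_F^2\le Kv^2/j_0$. Assumption 3 and boundedness of the entries give $T^{-1}\sum_r|\tilde C_r-\bar C_r|_F^2\prec j_0T^{-\delta}$. The omitted values of $r$ contribute $O(j_0/K)$ to $\bar v^2$. These three bounds prove the claim.

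Consequently $|\Delta^{ij}|_F\prec\gamma T^{-\delta/4}$. Since $3\kappa<\delta/4$, condition (9) holds with probability tending to one.

**Step 3 (The Bootstrap Shift):** The shifts $\beta_s$ in Lemma A.2 are functions of the multipliers, and so are independent of $W^\dagger$. Let $\rho(x)=x^{p/2}\,\mathbb E|N|^p$, where $N$ is standard normal. Then
$$\beta_s=\mathsf A_m[\rho(Q_{s,mm}+E_{s,m})-\rho(Q_{s,mm})]+O_\prec(h).$$
By (14), $\beta_s\prec K^{-1/2}+h$. For $s\ge T/2$ we have $Q_{s,mm}\asymp1$, and Taylor's formula gives $\beta_s=\mathsf A_m\rho'(Q_{s,mm})E_{s,m}+O_\prec(h)$. Combined with (15), these bounds show that for all $s$,
$$\beta_s-\beta_T\prec K^{-1/2}\sqrt{1-s/T}+h.$$

Lemma D.1(b) gives $\max_s|F(W^\dagger_s)-\mu_s|\prec\gamma$. So any maximizer $\hat s$ of $F(W_s^\dagger)$, or of $F(W_s^\dagger)+\beta_s$, satisfies $1-\hat s/T\prec\gamma$. Since $K^{-1/2}\sqrt\gamma\le\gamma K^{-1/4}\le h$,
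$$\max_s(F_h(W^\dagger_s)+\beta_s)=U^\dagger+\beta_T+O_\prec(h).\tag{16}$$

By (7), $\beta_T=\zeta^\top\Upsilon\zeta-\operatorname{tr}\Upsilon+O_\prec(h)$, where
$$\Upsilon_{rr'}=\frac1{TL}\sum_{t\in I_r\cap I_{r'}}\mathsf A_m\rho'(Q_{T,mm})\Sigma_{t,mm}.$$
These entries lie in $[0,C/T]$ and vanish for $|r-r'|\ge L$. By Assumption 2, they are at least $c/T$ for $|r-r'|\le L/2$. Thus
$$\tau^2:=2\operatorname{tr}(\Upsilon^2)\asymp1/K,\qquad\|\Upsilon\|_{\rm op}\le C/K=o(\tau).$$
After diagonalizing $\Upsilon$, Lyapunov's theorem shows that $(\zeta^\top\Upsilon\zeta-\operatorname{tr}\Upsilon)/\tau$ converges to a standard normal.

Define $U^\ddagger=U^\dagger+\tau N$, with $N$ independent. For any intervals $\mathcal I$ of length $o(\gamma)$,
$$\mathbb P(U^\ddagger\in\mathcal I)\to0.\tag{17}$$
This follows from the density of $\tau N$ when $v\le K^{-1/2}$, and from Lemma A.3 otherwise.

**Step 4 (The Conditional Distribution):** Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
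$$\Psi_x(z)=\chi\Big(\frac1{\log T}\log\sum_{s\le T}e^{(z_s-x)\log T/h}\Big).$$
This function is admissible, and it lies between $1\{\max z\le x-h\}$ and $1\{\max z\le x+h\}$. The product of two copies is also admissible.

We use Hoeffding's device of two independent replicates [Hoe52]. For a deterministic sequence $x$, put
$$A=\mathbb E^*\Psi_x\big((F_h(W^*_s))_s\big),\qquad\bar A=\mathbb E\Psi_x\big((F_h(W_s^\dagger)+\beta_s)_s\big).$$
Apply Lemma A.2 given the multipliers. One set of multipliers gives $\mathbb EA=\bar A+o(1)$, and two independent sets give $\mathbb EA^2=\bar A^2+o(1)$. Hence $A-\bar A\to0$ in $L^2$.

Step 3 gives $\bar A=\mathbb P(U^\ddagger\le x)+o(1)$. By (17), the errors in Step 1 can be absorbed by shifting $x$ by $o(\gamma)$. Therefore
$$\mathbb P^*\big(S^*(\hat R)^p\le x\big)=\mathbb P(U^\ddagger\le x)+o_P(1).\tag{18}$$

For the statistic itself, take $c_{st}=1\{t\le s\}$. By (7), the entries of $\Delta$ and the shifts $\beta_s$ are $O(\log T/T)$. Lemma A.2 and Step 1 give some $\epsilon_n=o(\gamma)$ such that
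$$\mathbb P(U^\dagger>x+\epsilon_n)-o(1)\le\mathbb P\big(S(\hat R)^p>x\big)\le\mathbb P(U^\dagger>x-\epsilon_n)+o(1).\tag{19}$$

**Step 5 (Quantile Comparison):** Let $q_u$ be the $u$-quantile of $U^\ddagger$, and fix a small $\epsilon>0$. By (18), $q_{1-\alpha-\epsilon}\le\hat a_\alpha^p\le q_{1-\alpha+\epsilon}$ with probability tending to one. By (17) and (19),
$$\mathbb P(U^\dagger>q_{1-\alpha+2\epsilon})-o(1)\le\pi_n(P_n)\le\mathbb P(U^\dagger>q_{1-\alpha-2\epsilon})+o(1).$$

Lemma D.2 bounds the last probability by $\alpha+2\epsilon$. Letting $\epsilon\to0$ proves part 1.

If $d/K\to0$, then $\tau=o(\gamma)$. By (17), the Kolmogorov distance between $U^\dagger$ and $U^\ddagger$ tends to zero. This proves part 2.

If $d/K\to\infty$, then $v=o(\tau)$, and (8) gives $(U^\dagger-\mu_T)/\tau\to0$ in probability. Hence $(q_{1-\alpha-2\epsilon}-\mu_T)/\tau$ tends to a positive normal quantile. This proves part 3. □

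# C Proofs of Theorem 2.2 and Proposition 2.3

*Proof of Theorem 2.2*: We follow Section B at resolution $1/\ell$. No shift appears.

**Step 1 (Bias Terms):** We have $S(x)+\mathbb E^*S^*(x)\le C\sqrt\ell\max_m\sigma_m(x)$. For the cross terms and the truncation, bound the maximum by $(\sum_m\sigma_m^q)^{1/q}$. The three regression terms are then $o_P(1/\ell)$. Burkholder's constant is $O(q)$, so the truncation term is $O_P(D\ell^{3/2}/b)$. This is $o_P(1/\ell)$ because $D\ell^{5/2}\le T^{1/4}$.

**Step 2 (Gaussian Approximation):** Now take $h=T^{-\delta/10}/\ell$. Construct $\Psi_x$ directly from the $2MT$ entries $\pm y_{s,m}$, with $\log(2MT)$ in place of $\log T$. The absolute values of its derivatives of order $j\le3$ sum to at most $C\ell^{j-1}h^{-j}$.

The proof of Lemma A.1 also applies with $[x]=\||x|_\infty\|_4/D$. For one or two replicates, it gives the error
$$CD^3\ell^2h^{-3}T^{-1/2}\log^4T=o(1).$$
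Gaussian polynomials of degree two have exponential tails. The calculation behind (14) therefore bounds all entries of $\Delta$ by $C\ell(K^{-1/2}+L^{-1}\log T)$, with probability tending to one. Interpolating from $G$ to $W^\dagger$ costs $C\ell h^{-2}$ times this bound, which is $o(1)$.

**Step 3 (Anti-concentration):** Nazarov's inequality [CCK17] bounds the density of the maximum of $k$ jointly Gaussian centered variables, each of variance at least $\sigma^2$, by $(\sqrt{2\log k}+2)/\sigma$.

Fix $x_0>0$. With probability tending to one, all entries of $W^\dagger$ with variance below $x_0^2/(16\ell)$ are smaller than $x_0$ in absolute value. The maximum modulus of the other entries has density at most $C\ell/x_0$. Also $\mathbb P(|W^\dagger_{T,1}|\le2x_0)\le Cx_0$. Letting $x_0\to0$ shows that $\max_{s,m}|W^\dagger_{s,m}|$ puts vanishing mass on intervals of length $o(1/\ell)$.

Step 4 of Section B now shows that the statistic and its conditional bootstrap version are both approximated by the distribution of this maximum. Exact size follows as in Step 5. □

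*Proof of Proposition 2.3*: Let $W=T^{-1/2}\sum_tR_t$. Apply Lemma A.2 to a function of the last time only. With (6) and Lemma D.1(b), this gives $|W|_2^2=\mu_T+O_P(\gamma)$. Also $\operatorname{Var}(\mathsf A_m\nu_mW_m)\le|\Omega|_F|\nu|_2^2\le C\gamma|\nu|_2^2$. Hence
$$S(\hat R)^2\ge\mu_T+(1+o_P(1))|\nu|_2^2.$$
By (18) and (8), $S^*(R)^2=\mu_T+O_P(\gamma)$. Moreover, $S^*(T^{-1/2}\nu)=O_P(K^{-1/2}|\nu|_2)$. Thus $S^*(\hat R)^2\le\mu_T+o_P(|\nu|_2^2)$. Markov's inequality transfers this bound to $\hat a_\alpha^2$. □

# D Auxiliary Lemmas

**Lemma D.1.** *Let $N,N'$ be centered Gaussian vectors with variances at most $\sigma^2$ and covariance matrices of $|\cdot|_F$ norm at most $w$. Let $h\in[0,1]$ and $q\ge2$. With $C=C_q(1+\sigma)^{2p}$:*

(a) $\|\mathsf A_m\mathsf A_{m'}A_{mm'}\varphi'(N_m)\varphi'(N'_{m'})\|_q\le Cw|A|_F$ *for every matrix $A$;*

(b) $\|F_h(N)-\mathbb EF_h(N)\|_q\le Cw$*;*

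(c) $\|\mathsf A_mr_m(\phi(N_m)-\mathbb E\phi(N_m))\|_q\le C\sqrt w\,|r|_2$ *whenever $|\phi'(x)|\le(1+|x|)^p$.*

*Proof of Lemma D.1*: Pisier's inequality [Pis86, Theorem 2.2] states that, for a $C^1$ map $H$ into a normed space, the $L^q$ norm of $H(N)-\mathbb EH(N)$ is at most $\pi/2$ times that of $DH(N)\tilde N$. Here $\tilde N$ is an independent copy of $N$. Given $N$, the vector $DH(N)\tilde N$ is Gaussian, so its moments are controlled by its second moment.

For (c), this conditional second moment is at most $w\,\mathsf A_mr_m^2\phi'(N_m)^2$. Apply Minkowski's inequality.

For (a), use the singular value decomposition to write $A=A_1^\top A_2$ with $|A_j^\top A_j|_F=|A|_F$. Take $H(N)=M^{-1}A_1(\varphi'(N_m))_m$ with the Euclidean norm; it is centered. With $J=\operatorname{diag}(\varphi''(N_m))$, the conditional second moment is at most $|A|_F\,|J\operatorname{Cov}(N)J|_F$. By Minkowski's inequality, its $L^q$ norm is at most $Cw|A|_F$. Treat $(A_2,N')$ in the same way and apply Cauchy–Schwarz.

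For (b), the conditional second moment is the expression in (a) with $A=\operatorname{Cov}N$ and $N'=N$. □

**Lemma D.2.** *For $u\in[1/2,1)$ and $\tau>0$, the $u$-quantile of $U^\dagger+\tau N$ is at least that of $U^\dagger$.*

*Proof of Lemma D.2*: Let $\Phi$ be the normal distribution function. Ehrhard's inequality [Ehr83] states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. The variable $U^\dagger$ is the $p$-th power of a nonzero seminorm of a standard Gaussian vector. Hence $x\mapsto\Phi^{-1}(\mathbb P(U^\dagger\le x))$ is finite and concave on $(0,\infty)$.

Let $x_0$ be the $u$-quantile of $U^\dagger$, and let $z=\Phi^{-1}(u)\ge0$. A supporting line at $x_0$, with slope $k$, gives $\mathbb P(U^\dagger\le x)\le\Phi(z+k(x-x_0))$ for all real $x$. Therefore
$$\mathbb P(U^\dagger+\tau N\le x_0)\le\mathbb E\Phi(z-k\tau N)=\Phi\Big(\frac z{\sqrt{1+k^2\tau^2}}\Big)\le u.$$
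The distribution function of $U^\dagger+\tau N$ is strictly increasing, so the claim follows. □

**Lemma D.3.** *Let Assumption 1 hold with iid inputs, and write $\mathcal F_0=(\eta_0,\eta_{-1},\dots)$. Suppose that $\sum_t\|G_{t+1,m}(\mathcal F_0)-G_{t,m}(\mathcal F_0)\|_2\le\Gamma$ for all $m$. If $\Gamma\le KT^{-4\delta}$, then Assumption 3 holds. If $\Gamma$ is bounded and the local long-run variances are uniformly bounded below, then Assumption 2 holds.*

*Proof of Lemma D.3*: Covariances at lag $j$ are $O((1+|j|)^{-2})$. Shifting time by $L$ changes them by amounts whose sum over time is $O(L\Gamma)$. Thus
$$\frac1T\sum_r|(C_{r+L}-C_r)_{mm'}|\le C\sum_j\min\big(\Gamma/K,(1+|j|)^{-2}\big)\le C\sqrt{\Gamma/K}.$$
The entries are bounded, so Jensen's inequality bounds the average in Assumption 3 by $C(\Gamma/K)^{1/4}$.

For the second claim, replace $G_{t+j}$ by $G_t$ in each covariance. The variance of $\sum_IR_{t,m}$ then differs from the sum of the local long-run variances by at most
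$$C\sum_j\min\big((1+\Gamma)|j|,\ |I|(1+|j|)^{-2}\big)=O(|I|^{2/3}).\qquad\square$$
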